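# The Space Exponent of Ruling Sets in One-Pass Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\beta$-*ruling set* of a graph is an independent set that has every vertex within $\beta$ hops. Konrad, Pemmaraju, Riaz, and Robinson (DISC 2019) showed that for $\beta\ge2$ such a set can be found in one pass over the edges with subquadratic space, and they asked for lower bounds. We answer their question with the optimal exponent for every fixed $\beta\ge 2$. Any randomized one-pass algorithm that succeeds with probability $2/3$ on adversarially ordered, insertion-only streams needs
$$n^{1+1/(2^\beta-1)-o(1)}$$
bits. Hierarchical sampling matches this up to the $n^{o(1)}$ factor, even when edges can be deleted. The exponents for $\beta=2,3,4,\dots$ are therefore $4/3,\,8/7,\,16/15,\dots$, and each additional hop saves a polynomial factor in space.

The proof uses a recursive family of graphs in which large balls can be packed tightly while certain hidden edges lie on no short cycle. We build this family from Ruzsa–Szemerédi graphs, affine planes, and the deletion method, and then apply an information-theoretic argument.

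# 1 Introduction

Symmetry breaking problems often become much cheaper when their covering requirement is relaxed. The standard relaxation of a *maximal independent set (MIS)* is a $\beta$-*ruling set*: an independent set $I$ such that each vertex has distance at most $\beta$ from $I$. The case $\beta=1$ is MIS. This paper determines how much memory the relaxation saves when the input is read once.

**The streaming model**

The vertex set $\{1,\dots,n\}$ is known in advance. The edges of a simple graph arrive in an order fixed by an adversary, and the algorithm reports its answer after one pass. In an *insertion-only* stream each edge appears once. In an *insertion-deletion* stream a present edge may also be removed, and the answer refers to the final graph. Space is measured in bits. Our lower bound allows unlimited computation and free access to random bits. We write $\tilde O$ to suppress polylogarithmic factors, and *whp* means with probability at least $1-1/n$.

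**Ruling sets in one pass**

MIS requires $\Omega(n^2)$ space [3, 10]. Konrad, Pemmaraju, Riaz, and Robinson [13] used *hierarchical sampling* to compute a $\beta$-ruling set in $\tilde O(\beta n^{1+1/2^{\beta-1}})$ space, which separates $\beta=1$ from $\beta=2$. Assadi and Dudeja [4] improved the space to $\tilde O(\beta n^{1+1/(2^\beta-1)})$. The fourth open question of [13] asks for non-trivial lower bounds. We are not aware of a published superlinear lower bound for any $\beta\ge2$.

## 1.1 Main Contributions

**A lower bound for every fixed $\beta$.** Our main result shows that hierarchical sampling has the best possible exponent.

▶ **Theorem 1.** *Fix an integer $\beta\ge2$. Suppose a randomized one-pass algorithm outputs a $\beta$-ruling set with probability at least $2/3$ on every insertion-only stream on $n$ vertices. Then it uses at least*
$$n^{1+1/(2^\beta-1)}\big/\,2^{O(\sqrt{\log n})}$$
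*bits of space. The constant in the $O(\cdot)$ depends on $\beta$.*

Together with the upper bound recalled in Section 2, this gives the following.

▶ **Corollary 2.** *For every fixed $\beta\ge2$, the randomized one-pass space complexity of $\beta$-ruling sets is $n^{1+1/(2^\beta-1)\pm o(1)}$, in both insertion-only and insertion-deletion streams.*

Thus the separation in [13] is the first step of an infinite hierarchy, and deletions do not change the exponent at any step.

**Tight packings without short cycles.** The hard stream has $\beta$ levels, followed by a blocking phase. At the end, a few *terminals* have to be dominated. The blocking phase prevents the algorithm from doing so with vertices at distance $\beta$ from the terminal set. Level $j$ makes vertices at distance $j-1$ unsafe, because it may join them by *hidden* edges that the algorithm cannot remember.

Two requirements conflict here. First, the terminals must be far apart when the hidden edges are absent, since otherwise one vertex dominates several of them. So the hidden edges must avoid short cycles. Second, there must be enough candidate terminals at every level to exhaust the memory. For the optimal exponent, their balls must be disjoint and yet cover an $n^{-o(1)}$ fraction of the vertices. Cartesian products meet the second requirement but create short cycles. Greedy packings in random graphs meet the first but lose polynomial factors.

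Our main technical step, Lemma 6, meets both. It maintains a partition of the candidates into $d$ well-separated types, and after one more level it produces such a partition with only $O(d^2)$ types. Repeated squaring then gives the exponent $1+1/(2^\beta-1)$.

## 1.2 Related Work

The restriction to one pass in adversarial order matters. A 2-ruling set can be found in $\tilde O(n)$ space with one pass in random order [4], or with a constant number of passes [8]. For MIS in $\tilde O(n)$ space, $\Theta(\log\log n)$ passes are sufficient [2] and necessary [5]. Exponents of the form $1+1/(2^k-1)$ also occur in the spanner lower bounds of Abboud, Bodwin, and Pettie [1].

We use several known tools. Ruzsa–Szemerédi graphs [15] were brought to streaming lower bounds by Goel, Kapralov, and Khanna [12]. Blocking unwanted vertices by completely joining copies of an instance comes from lower bounds for MIS [10]. Conditioning on auxiliary choices that an absent edge does not reveal is in the spirit of [6]. Lemma 6 uses the deletion method of Erdős [11] and the usual equations for a point–line incidence graph (see [14]).

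**Remark:** The proof of Lemma 6 is in Appendix A.

# 2 The Upper Bound via Hierarchical Sampling

The algorithm below is the sampling scheme of [13] with the exponent of [4]. We include it so that Corollary 2 is self-contained, and we do not claim it as new.

▶ **Theorem 3.** *A $\beta$-ruling set can be computed whp in one pass over an insertion-deletion stream, using $\tilde O(\beta n^{1+1/(2^\beta-1)})$ space.*

**Proof.** Let $d=n^{1/(2^\beta-1)}$ and $d_i=d^{2^{i-1}}$. Before the pass, set $P_1=V$ and form $P_{i+1}$ by keeping each vertex of $P_i$ independently with probability $1/d_i$. Then $\mathbf E|P_i|=nd/d_i$, and in particular $\mathbf E|P_\beta|=d_\beta$.

Let $k_i=\min\{n,\lceil c\,d_i\log n\rceil\}$ for a large constant $c$. For each $i\le\beta$ and $v\in P_i$, maintain the degree of $v$ in $G[P_i]$. Also maintain the first $k_i$ power sums of its neighbors in $P_i$, modulo a prime in $(n,2n]$. Whp this takes $\tilde O(\beta nd)$ space.

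Let $U_i\subseteq P_i$ consist of the vertices with degree at most $k_i$ in $G[P_i]$, and let $U=\bigcup_iU_i$. Newton's identities recover the neighbors in $P_i$ of each vertex of $U_i$. Since the sets $P_i$ are nested, this recovers $G[U]$. Output an MIS of $G[U]$.

Whp $U_\beta=P_\beta$, and for $i<\beta$ every vertex of $P_i\setminus U_i$ has a neighbor in $P_{i+1}$. Every vertex is then within $\beta-1$ hops of $U$, and hence within $\beta$ hops of the output. ◀

# 3 An $n^{1+1/(2^\beta-1)-o(1)}$ Lower Bound

Section 3.1 describes one level of the construction in abstract terms. Section 3.2 stacks $\beta$ levels into a gadget. Section 3.3 shows that dominating the terminals of a gadget requires a guess about its hidden edges. Section 3.4 combines several gadgets into a hard stream.

## 3.1 Layouts and Wirings

An element of a layout will stand for a ball in the graph built so far, and $\delta$ will bound the distance between two balls from below. We do not assume that $\delta$ satisfies the triangle inequality.

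▶ **Definition 4.** A *$d$-layout* consists of a finite set $W$, a symmetric function $\delta$ from pairs of distinct elements to $\{1,2,\dots\}\cup\{\infty\}$, and a partition of $W$ into at most $d$ *types*. For every $g\in W$ we require:

- **(L1)** For each integer $t\ge1$, at most $d^t$ other elements $h$ have $\delta(g,h)\le t$.
- **(L2)** No other element $h$ of the same type has $\delta(g,h)\le2$.
- **(L3)** At most $d^2$ other elements $h$ of the same type have $\delta(g,h)\le4$.

**Nodes and gaps.** Let $W$ be a $d$-layout with $|W|\ge2d$, and put $s=\lfloor |W|/(2d)\rfloor\ge |W|/(4d)$. Splitting the types into blocks of size $s$ leaves fewer than $ds\le|W|/2$ elements over. So we can fix $d$ disjoint blocks of size $s$, each inside one type. We call them *cells*.

Take $d$ *left* copies and $d$ *right* copies of $W$, each family indexed by $\{1,\dots,d\}$. The members of the cells of these copies are the *nodes*, so there are $2d^2s$ nodes. Two nodes of the same copy with finite $\delta$ are joined by a *gap* of weight $\delta$.

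By Behrend's theorem [7], there is a set $A\subseteq\{1,\dots,\lfloor d/2\rfloor\}$ with no non-trivial three-term arithmetic progression and with
$$\rho:=|A|/d\ge2^{-O(\sqrt{\log d})}.$$
Following [15], let $R=\{(x,y)\in\{1,\dots,d\}^2: y-x\in A\}$. Then $|R|\ge|A|d/2$, and
$$(x,y),\,(x',y'),\,(x,y')\in R\ \text{ and }\ x+y=x'+y'\quad\Longrightarrow\quad(x,y)=(x',y').\tag{1}$$
Indeed, the hypothesis gives $2(y'-x)=(y-x)+(y'-x')$, so these three differences are equal.

**Wirings.** Fix an integer constant $K\ge4$ and a prime $q\in[Kd,2Kd]$. A *coloring* $\chi$ gives each cell an element of $\mathbb F_q$, with distinct values on the cells of any one copy. Nodes inherit the colors of their cells. A node $u$ of left copy $x$ and a node $v$ of right copy $y$ form an *admissible* pair if
$$(x,y)\in R\qquad\text{and}\qquad\chi(u)+\chi(v)=x+y\ \text{ in }\mathbb F_q .$$
A *wiring* is a coloring together with a set of admissible pairs, called *links*, such that no node has two links into the same copy. It is *dense* if it has at least $|A|d^2s/(8K^2)$ links. The *class* of a link with left end $u$ and right end $v$ is $(\chi(u),\chi(v))$.

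Links have weight 1. Together with the gaps they form the *node graph*. Paths and cycles in it are simple, and their weight is the sum of their edge weights. The *penalized weight* of a path is its weight plus 2 for each inner node at which two of its gaps meet. For distinct links $e,e'$ of one class, define
$$\delta'(e,e')=(\text{least penalized weight of a path from an end of $e$ to an end of $e'$})-2 .$$

▶ **Lemma 5.** *Every wiring has the following properties.*

1. *Each node has at most $|A|$ links, and they lead to nodes of distinct colors. The links of a class are disjoint, and there are at most $ds$ of them.*
2. *Let $e,e'$ be in one class, and let a path with exactly one link join an end of $e$ to an end of $e'$. Then this link, $e$, and $e'$ all join the same two copies.*
3. *Distinct links $e,e'$ of one class satisfy $\delta'(e,e')\ge1$.*
4. *No cycle of weight at most 3 contains a link.*

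**Proof.** (1) The sums $x+y$ lie in $[2,2d]$ and $q>2d$. So the color of a linked neighbor determines its copy, and hence the neighbor itself. The left ends of a class lie in at most one cell of each left copy.

(2) The pairs of copies joined by $e$ and by $e'$ have the same sum, so equation (1) applies.

(3) Suppose a path of weight at most 2 joins $e$ to $e'$, and take a shortest one. It uses neither $e$ nor $e'$. If it has no link and penalized weight at most 2, it is a gap inside a cell, contrary to (L2). If it has one link, that link meets an end of the path, and by part 2 it equals $e$ or $e'$. If it has two links, its middle node contradicts part 1.

(4) Such a cycle consists of two links and a gap. This gives a node with two links into one copy. ◀

The next lemma says that a suitable wiring reproduces the structure we started with.

▶ **Lemma 6.** *Fix an integer $\gamma\ge4$. Let $K$ be sufficiently large in terms of $\gamma$, and let $d$ be sufficiently large in terms of $\gamma$ and $K$. Let $W$ be a $d$-layout.*

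1. *If $|W|\ge2d$, then $W$ has a dense wiring.*
2. *If $|W|\ge d^{2\gamma-9/2}$, then $W$ has a dense wiring with two further properties. No cycle of weight at most $\gamma$ contains a link. Moreover, every class, with $\delta'$ and a suitable partition into types, is a $K^4d^2$-layout.*

**Selection.** Call a class of a dense wiring *large* if it has at least $|A|s/(64K^4)$ links. There are $q^2\le4K^2d^2$ classes, so those that are not large contain at most $|A|d^2s/(16K^2)$ links in total. By Lemma 5(1), at least $|A|d/(16K^2)$ classes are large. A *selection* picks a large class $W'$ uniformly at random. For each link $e$ and each node $u$ we then have
$$|W'|\ge\frac{\rho\,|W|}{256K^4},\qquad \Pr[e\in W']\le\frac{16K^2}{\rho d^2},\qquad \Pr[u\text{ is an end of a link of }W']\le\frac{16K^2}{d}.\tag{2}$$

## 3.2 The Lower Bound Gadget

In the rest of Section 3, constants may depend on $\beta$. For integers $x$, let $\phi(x)=x$ if $x\le2$ and $\phi(x)=2^{x-1}$ if $x\ge2$. For a large integer $d$, set
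$$w=d^{2^{\beta-1}},\qquad d_1=d,\qquad d_{j+1}=K^4d_j^2,\qquad \gamma_j=\phi(\beta-j-1)+3 .$$
Here $K$ is a constant large enough for all the applications of Lemma 6 below. Note that $d_j=\Theta(d^{2^{j-1}})$.

**Groups.** We construct vertex sets $V_j$ and sets $W_j$, whose elements we call *groups*.

- *Stage 0.* Let $V_0=W_0$ be a set of $w$ vertices. With $\delta_0\equiv\infty$ and a single type, it is a $d_1$-layout.
- *Stage $j$, for $1\le j\le\beta-1$.* Let $V_j$ consist of $2d_j$ copies of $V_{j-1}$. Fix a wiring of the $d_j$-layout $W_{j-1}$, using Lemma 6(2) with $\gamma=\gamma_j$ if $j\le\beta-2$, and Lemma 6(1) if $j=\beta-1$. Its links have *level* $j$. Obtain $W_j$ by a selection, and put $\delta_j=\delta'$.
- *Stage $\beta$.* Let $V_\beta$ consist of two copies of $V_{\beta-1}$. All groups of $W_{\beta-1}$ in both copies are nodes. Every pair of nodes from different copies is a link of level $\beta$. Choose one such link $g^*$ uniformly at random, and put $W_\beta=\{g^*\}$.

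Each copy carries its own copies of all earlier groups and links.

The hypotheses of Lemma 6 hold. By (2), we have $|W_{j-1}|\ge w/2^{O(\sqrt{\log d})}=d_j^{2^i-o(1)}$, where $i=\beta-j$. For $i=1$ this exceeds $2d_j$. For $i\ge2$ we have $2\gamma_j-9/2=2^{i-1}+3/2\le2^i-1/2$. Since $\gamma_{\beta-1}=3$, Lemmas 5(4) and 6(2) give, for every $j\le\beta-1$:
$$\text{no cycle of weight at most }\gamma_j\text{ in the node graph of stage $j$ contains a link.}\tag{3}$$

A group $g\in W_j$ with $j\ge1$ is a link $uv$, and we call $u$ and $v$ its *halves*. Its set of *terminals* is $L(g)=L(u)\cup L(v)$, where $L(a)=\{a\}$ at stage 0. Its *internal links* are $uv$ and the internal links of $u$ and $v$. Thus $g$ is a complete binary tree whose leaves are its terminals. Two terminals *split at level $r$* if their lowest common ancestor is a link of level $r$. The $2^\beta-1$ internal links of $g^*$ are called *hidden*.

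▶ **Lemma 7.** *We have $|V_\beta|=\Theta(d^{2^\beta-1})$. Given the selections before stage $j$, each level-$j$ link of $V_\beta$ is hidden with probability at most $p:=2^{O(\sqrt{\log d})}/d^{2^\beta}$.*

**Proof.** The first claim follows from $|V_\beta|=2w\prod_{j<\beta}2d_j$. A level-$\beta$ link is hidden with probability $|W_{\beta-1}|^{-2}$, which is at most $p$. A link of level $j<\beta$ is hidden only if it is selected at stage $j$ and the group containing it is a half of a selected link at every later stage. By (2), this has probability at most
$$\frac{2^{O(\sqrt{\log d})}}{d_j^2}\cdot\prod_{j<i<\beta}\frac{O(1)}{d_i}\cdot\frac{2^{O(\sqrt{\log d})}}{w}.$$
The exponent of $d$ in the denominator is $2^j+(2^{\beta-1}-2^j)+2^{\beta-1}=2^\beta$. ◀

**Edges.** An *attachment* of a link $uv$ is a pair in $L(u)\times L(v)$. Fix an attachment for every link. Different copies of a link may have different attachments. We now define graphs $G_j$ on $V_j$, along with *shells* $S_j$, *cores* $C$, and *balls* $B$.

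The graph $G_0$ has no edges, and $S_0(a)=B(a)=\{a\}$ and $C(a)=\emptyset$. For $j\ge1$, the graph $G_j$ consists of the graphs $G_{j-1}$ on the copies, plus the following edges. For each level-$j$ link with attachment $(a,a')$, we add all edges between $S_{j-1}(a)$ and $S_{j-1}(a')$. These are the *edges of the link*. For $g=uv\in W_j$ and $a\in L(g)$, put
$$C(g)=B(u)\cup B(v),\qquad S_j(a)=N_{G_j}\big(S_{j-1}(a)\big)\setminus C(g),\qquad B(g)=C(g)\cup\bigcup_{b\in L(g)}S_j(b).$$
Let $\mathrm{int}(g)$ be the set of edges of the internal links of $g$.

▶ **Lemma 8.** *For every choice of attachments, every $j\le\beta$, and every $g\in W_j$:*

1. *In $G_j$, the core $C(g)$ is the set of vertices at distance less than $j$ from $L(g)$. The ball $B(g)$ is the set of vertices at distance at most $j$.*
2. *For every other $g'\in W_j$, we have $\operatorname{dist}_{G_j}(B(g),B(g'))\ge\delta_j(g,g')\ge1$.*
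3. *For $j\ge1$ and $a\in L(g)$, each vertex of $S_j(a)$ is joined to $S_{j-1}(a)$ by an edge of $G_j$ outside $\bigcup_{h\in W_j}\mathrm{int}(h)$.*
4. *The shells of stages up to $j$ do not depend on the attachments of the internal links of the groups in $W_j$.*

**Proof.** We use induction on $j$. The case $j=0$ is immediate.

(1) An endpoint of a level-$j$ edge lies in a stage-$(j-1)$ shell of a node. By induction it lies in no node's core. Hence level-$j$ edges do not change which vertices are within distance $j-1$ of $L(g)$, and these vertices form $C(g)$. The vertices at distance exactly $j$ are the neighbors outside $C(g)$ of those at distance $j-1$.

(2) Take a path in $G_j$ between the balls of two distinct nodes, and cut it at its level-$j$ edges. Each piece joins two balls in one copy. If these balls differ, the piece is by induction at least as long as the corresponding gap. We obtain a walk in the node graph with no two consecutive gaps, and its weight is at most the length of the path.

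Erasing a closed subwalk saves weight at least 2 and creates at most one new meeting of two gaps. So the length of the path is at least the penalized weight of some path between the two nodes. Finally, $B(g)$ and $B(g')$ each extend one hop beyond the balls of their halves. This gives the bound $\delta_j$, which is positive by Lemma 5(3).

(3) Every edge of $\mathrm{int}(h)$ has both ends in $C(h)$. By part 2 and the definition of shells, $S_j(a)$ is disjoint from all these cores.

(4) By induction, the earlier shells do not depend on these attachments. Hence neither do the edges of any other link. As in part 3, internal edges contribute nothing to $S_j(a)$. ◀

Distinct links have disjoint edge sets. Indeed, level-$j$ edges join different copies of $V_{j-1}$, and the balls of distinct nodes are disjoint.

## 3.3 Dominating a Single Gadget

▶ **Lemma 9.** *Two terminals of $g^*$ that split at level $r$ have distance at least $\beta+r$ in $G_\beta-\mathrm{int}(g^*)$.*

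A later link can shorten distances, because it puts any two vertices of a shell within two hops of each other. We therefore prove a stronger statement that allows for such shortcuts in advance. Form $G_j^+$ from $G_j$ by adding, for every terminal $b$ of every group in $W_j$, a new vertex $\mathrm{hub}_j(b)$ adjacent to all of $S_j(b)$.

▷ **Claim 10.** Let $j\le\beta-1$ and $g\in W_j$, and let $a,a'\in L(g)$ split at level $r$. Their distance in $G_j^+-\mathrm{int}(g)$ is greater than $2j+\phi(\beta+r-1-2j)$.

**Proof.** We use induction on $j$. For $j=0$ there is nothing to prove. Let $g=uv$ with $a\in L(u)$, and write $x=\beta+r-1-2j$ and $X=\phi(x)$. Suppose that a path $P$ of length $|P|\le2j+X$ joins $a$ to $a'$, and that it visits $k$ hubs.

By Lemma 8, every neighbor of a hub has distance at least $j$ from $L(g)$ in $G_j$. So either $k=0$ or $2k\le X$. This implies
$$X+2+2k\le\phi(x+2).\tag{4}$$
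Indeed, if $x\le0$ then $k=0$ and equality holds. If $x\ge1$, the left side is at most $2X+2\le4X=\phi(x+2)$.

Using Lemma 8(3), replace each passage $z,\mathrm{hub}_j(b),z'$ by $z,y,\mathrm{hub}_{j-1}(b),y',z'$, with $y,y'\in S_{j-1}(b)$. The resulting walk $P'$ has length $|P|+2k$. Exactly $|P|$ of its steps are edges of $G_j$, and none of them is in $\mathrm{int}(g)$.

Suppose first that $P'$ contains a level-$j$ edge. Cut $P'$ at its level-$j$ edges and at its hubs. As in Lemma 8(2), we get a walk $\Pi$ in the node graph. It runs from $u$ to the half containing $a'$, and it does not use the link $uv$. The first and the last piece of $P'$ each spend $j-1$ steps inside the ball of a half before they contribute to $\Pi$. Hence $\Pi$ has weight at most $|P|-2(j-1)\le X+2$.

The edges of $\Pi$ together with $uv$ form a subgraph of total weight at most $X+3$. This is at most $\gamma_j$, because $r\le j$. By (3), every link of this subgraph is a bridge in it. In particular $\Pi$ cannot end at $v$, so $\Pi$ is closed.

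The first link that $\Pi$ crosses is therefore later crossed in the opposite direction. The corresponding excursion of $P'$ has length at least 2. It starts and ends in the same shell $S_{j-1}(b)$, where $b$ is the terminal to which that link is attached. Replace the excursion by a passage through $\mathrm{hub}_{j-1}(b)$. Repeat this until no level-$j$ edge is left.

Whether or not $P'$ had level-$j$ edges, we now have $a'\in L(u)$ and a walk from $a$ to $a'$ in $G_{j-1}^+-\mathrm{int}(u)$. By (4), its length is at most $|P|+2k\le2(j-1)+\phi(x+2)$. This contradicts the induction hypothesis. ◀

**Proof of Lemma 9.** A path between terminals of $g^*$ that uses a level-$\beta$ edge has length at least $2\beta-1$. Equality requires that edge to join the balls of the two halves of $g^*$, which would put it in $\mathrm{int}(g^*)$. So such a path has length at least $2\beta$. Any other path stays in one copy of $G_{\beta-1}$, and then $r\le\beta-1$. By Claim 10, its length exceeds $2(\beta-1)+\phi(r-\beta+1)=\beta+r-1$. ◀

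A *guess* of a vertex set $I$ is a triple $(uv,a,a')$ such that $uv$ is a hidden link of some level $r$, we have $a\in L(u)$ and $a'\in L(v)$, and $I$ meets both $S_{r-1}(a)$ and $S_{r-1}(a')$.

▶ **Lemma 11.** *Suppose that $I\subseteq C(g^*)$ and that every terminal of $g^*$ is within distance $\beta$ of $I$ in $G_\beta-\mathrm{int}(g^*)$. Then $I$ has a guess.*

**Proof.** Suppose not. Call a group $g$ in the tree of $g^*$ *served* if each of its terminals is within distance $\beta$ of $I\cap C(g)$ in $G_\beta-\mathrm{int}(g^*)$. By hypothesis $g^*$ is served. We show that every served group $g=uv$ of stage $r\ge1$ has a served half. This is a contradiction, since cores at stage 0 are empty.

As $I$ has no guess, it avoids all stage-$(r-1)$ shells of one half, say $u$. Thus $I\cap B(u)\subseteq C(u)$. By Lemma 8(3), each vertex of $B(v)$ is within distance $r-1$ of $L(v)$ in $G_\beta-\mathrm{int}(g^*)$. By Lemma 9, its distance from $L(u)$ is then at least $\beta+1$. So the terminals of $u$ are dominated from $I\cap C(u)$, and $u$ is served. ◀

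## 3.4 From Gadgets to Streams

Let $T=3\cdot4^\beta+1$, and choose the largest $d$ with $T|V_\beta|\le n$. Then $d=\Theta(n^{1/(2^\beta-1)})$. Build $T$ gadgets with independent selections, and leave any remaining vertices isolated. Independently for every link of every gadget, choose a uniformly random attachment and a uniformly random *presence bit*.

The stream has two parts, and the edges of each phase are listed in lexicographic order.

1. For $j=1,\dots,\beta$, phase $j$ inserts the edges of all level-$j$ links whose presence bit is 1.
2. The blocking phase joins every two vertices that belong to different gadgets and lie outside the final cores $C(g^*)$ of their gadgets.

No edge is inserted twice. Shells and cores are defined from the graphs $G_j$, so they do not depend on the presence bits.

Consider an algorithm with $\mu$ bits of memory, and let $M_j$ be its state after phase $j$. Let $Y$ consist of all selections, all attachments, and the algorithm's random bits. Let $Z$ list the presence bits of the $z=T(2^\beta-1)$ hidden links, ordered by gadget and by position in the tree. Then $Z$ is uniform and independent of $Y$.

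▶ **Lemma 12.** $\mathbf I[Z:M_1,\dots,M_\beta\mid Y]\le\beta p\mu$.

**Proof.** We use the following form of Shearer's inequality [9]. Let $X$ be a random vector in $\{0,1\}^E$. Let $J\subseteq E$ be independent of $X$ and contain each index with probability at most $p$. Fix an order on $E$. For each value of $J$, the chain rule gives $|J|-H[X_J]\le\sum_{e\in J}(1-H[X_e\mid X_{<e}])$. Averaging over $J$ gives
$$\mathbf E_J\big[\,|J|-H[X_J]\,\big]\le p\,(|E|-H[X]).\tag{5}$$

Let $X^j$ be the vector of level-$j$ presence bits, and let $Z^j$ be its hidden part. Given $Y$, the state $M_j$ is a function of $M_{j-1}$ and $X^j$. So, given $Y$ and all the states, the vectors $X^j$ are independent, and the law of $X^j$ does not depend on the later states. The mutual information therefore equals
$$\sum_{j=1}^\beta\big(|Z^j|-H[Z^j\mid Y,M_1,\dots,M_j]\big),$$
where $|Z^j|$ is the length of $Z^j$.

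Let $Y_j$ consist of the algorithm's random bits, the selections before stage $j$, and the attachments of levels at most $j$. It determines the links of levels at most $j$ and their edges. Given $Y_j$, the rest of $Y$ is independent of $(X^j,M_1,\dots,M_j)$. By Lemma 7, it makes each level-$j$ link hidden with probability at most $p$.

Given $Y_j$ and the earlier states, $X^j$ is uniform. Conditioning also on $M_j$ lowers its entropy by at most $\mu$ on average. By (5), the $j$th summand is at most $p\mu$. ◀

**Proof of Theorem 1.** Let $I$ be the output, which is a function of $Y$ and $M_\beta$. Let $\mathcal E$ be the event that $I$ contains both ends of an edge of a hidden link, whether or not that link is present. This event is determined by $(Y,I)$.

If $Z=\mathbf 1$, all hidden links are present, so $\mathcal E$ implies that $I$ is not independent. Hence $\Pr[\mathcal E\mid Z=\mathbf 1]\le1/3$.

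Now condition on $Z=\mathbf 0$, and suppose that $I$ is a $\beta$-ruling set. Because of the blocking edges, at most one gadget contains vertices of $I$ outside its final core. Consider any other gadget. By Lemma 8(1), a path from a terminal of its $g^*$ needs at least $\beta$ steps to leave the core. So a path of length at most $\beta$ from such a terminal uses no blocking edge. Lemma 11 now shows that $I$ has a guess in this gadget.

By Lemma 8(4), the shells and cores do not depend on the attachments of the hidden links. Since $Z=\mathbf 0$, neither does the stream. Condition on everything except these attachments, which fixes $I$, and pick one guess $(uv,a,a')$ in each of $T-1$ gadgets. Independently for each guess, the attachment of $uv$ equals $(a,a')$ with probability at least $4^{-\beta}$. Any such equality implies $\mathcal E$. Therefore
$$\Pr[\mathcal E\mid Z=\mathbf 0]\ge\tfrac23\Big(1-(1-4^{-\beta})^{T-1}\Big)\ge\tfrac23(1-e^{-3})>0.6 .$$

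Thus the laws of $(Y,I)$ given $Z=\mathbf 0$ and given $Z=\mathbf 1$ have total variation distance at least $1/4$. On the other hand, Lemma 12 gives $\mathbf I[Z:Y,I]\le\beta p\mu$. By Pinsker's inequality, the conditional laws of $(Y,I)$ are at distance at most $\sqrt{\beta p\mu}$ from its unconditional law, on average over the $2^z$ values of $Z$. Hence $1/4\le2^z\sqrt{\beta p\mu}$. Since $z$ depends only on $\beta$,
$$\mu=\Omega(1/p)=\frac{d^{2^\beta}}{2^{O(\sqrt{\log d})}}=\frac{n^{1+1/(2^\beta-1)}}{2^{O(\sqrt{\log n})}}.\qquad◀$$

# 4 Future Work

Three questions remain.

1. Can the factor $2^{O(\sqrt{\log n})}$ be made polylogarithmic? It comes only from the density of the set $A$.
2. Does the same bound hold when $\beta$ grows with $n$? Our constants depend on $\beta$, and we have not tried to control them.
3. What is the one-pass complexity of $(\alpha,\beta)$-ruling sets, in which the chosen vertices must have pairwise distance at least $\alpha>2$? Some cases are treated in [4].

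# A Proofs from Section 3.1

We prove Lemma 6. In this appendix, the constants in $O(\cdot)$ depend on $\gamma$ but not on $K$. In both parts, we color the cells of each copy by an independent, uniformly random injection into $\mathbb F_q$.

## A.1 Proof of Lemma 6(1)

Join every admissible pair of cells by a perfect matching. This is a wiring. Its expected number of links is $|R|d^2s/q\ge|A|d^2s/(4K)$, so some outcome is dense. ◀

## A.2 Proof of Lemma 6(2)

We choose links at random, delete those involved in certain obstructions, and then verify the required properties.

**The random links.** Give each node $u$ an independent uniform *label* $(\psi(u),\lambda(u))\in\mathbb F_q^2$. Two nodes on the same side *agree* if their labels are equal. Two nodes $u,v$ on opposite sides *agree* if
$$\psi(u)=\psi(v)\qquad\text{and}\qquad\lambda(u)+\lambda(v)=\chi(u)\chi(v).$$
Make each admissible, agreeing pair a link independently with probability $\pi=q^2/(Ks)$. Since $s\ge d^{2\gamma-11/2}/4\ge d^{5/2}/4$, we have $\pi\le1$ for large $d$.

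Given $\chi$, agreement determines either label from the other. This gives the following rule.

> **(F)** Fix $\chi$ and a forest on the nodes, made of $k$ admissible pairs and $k'$ further pairs. The probability that the former are all links and the latter all agree is $(Ks)^{-k}q^{-2k'}$.

Let $\nu=2d^2s$ be the number of nodes, and let $m$ be the expected number of links. Then
$$m=\frac{|R|d^2s}{qK}\ge\frac{|A|d^2s}{4K^2},\qquad |A|\nu\le8K^2m,\qquad m\le d\nu .\tag{6}$$

A node has at most $s$ admissible partners in each copy. When we count paths in expectation, (F) shows that each added link contributes a factor of at most $d$. By (L1), each added gap of weight $t$ contributes at most $d^t$. Summing over the possible sequences of links and gaps gives a second rule.

> **(E)** Extending a path at one end by weight at most $t$ contributes a factor of at most $(3d)^t$.

In a wiring, the same bound holds for the actual number of extensions, by Lemma 5(1).

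Call a path *returning* if it has exactly two links, its gaps have total weight 1 or 2, no two of its gaps are consecutive, and its ends have the same color.

▷ **Claim 13.** The expected number of returning paths with gap weight $t$ is $O(md^t/K)$. The expected number of those whose ends agree is $O(md^t/(Kq^2))$.

**Proof.** The first link and the gaps contribute $O(md^t)$. It remains to choose the far end of the second link.

If this end lies in the copy where the path starts, there are at most $s$ admissible choices. By (F), they contribute at most $1/K$.

Otherwise the path visits three different copies, and there are at most $d^2s$ choices. By (L2), the nodes of the path lie in distinct cells. There are three constraints on the colors: two pairs must be admissible, and the ends must have equal colors. These constraints form a forest, because the path contains a gap. Given the first constraint, each of the other two prescribes the color of a cell not yet exposed. So they both hold with probability at most $(q-d)^{-2}\le4/q^2$. The contribution is at most $d^2s\cdot(4/q^2)/(Ks)\le1/K$.

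The two links and the pair of ends form a forest. So, by (F), agreement of the ends costs a further factor $q^{-2}$. ◀

**Obstructions.** We bound the expected number of each of six configurations, using (F) throughout.

**(O1)** *Two links from one node into the same copy.* The expected number is at most $2m\cdot s/(Ks)=2m/K$.

**(O2)** *A link with an end $z$, and a gap $zz'$ of weight 1 with $\psi(z')=\psi(z)$.* The expected number is at most $2md/q\le2m/K$.

**(O3)** *A link with an end $z$, and a node $z'\ne z$ that agrees with $z$, where either $z'$ is in the cell of $z$ and $\delta(z,z')\le4$, or $z'$ is reached from $z$ by two gaps of weight 1.* By (L3) and (L1), the expected number is at most $4md^2/q^2\le4m/K^2$.

**(O4)** *A link $uv$ and a path $u,h,h',v'$ consisting of a gap, a link, and a gap, with total weight at most 4, where $v'\ne v$ lies in the cell of $v$ and agrees with $v$.* Given $uv$, there are $O(d^3s)$ ways to choose $v'$ and then $h$ and $h'$. Both gaps have weight at most 2. So by (L2), $h$ is outside the cell of $u$ and $h'$ is outside the cell of $v$. Hence $hh'$ is admissible with conditional probability at most $2/q$, and the pairs $uv$, $hh'$, $vv'$ form a forest. The expected number is at most
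$$m\cdot O(d^3s)\cdot\frac2q\cdot\frac1{Ks}\cdot\frac1{q^2}=O(m/K^4).$$

**(O5)** *A returning path whose ends agree.* By Claim 13, the expected number is $O(m/K^3)$.

**(O6)** *A cycle of weight at most $\gamma$ that contains a link, other than a cycle of exactly four links and no gap.* Such a cycle has at least two links. Removing one leaves a path through another, and by (E) the expected number of these paths is $O(md^{\gamma-2})$.

- If the cycle has a gap, its links form a forest, so the last link costs a factor $1/(Ks)$. Since $s\ge d^{\gamma-3/2}/4$, the expected number is $o(m)$ as $d\to\infty$.
- If it has no gap, then $\gamma\ge6$, and so $s\ge d^{\gamma+1/2}/4$. The last link costs at most $\pi=O(Kd^2/s)$, and the expected number is again $o(m)$.

**Heavy nodes.** Call a node *heavy* if it is an end of

- more than $K^3d^2$ returning paths with gap weight 1, or
- more than $K^3d^4$ paths of weight at most 6 that contain a gap and have agreeing ends.

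By Claim 13 and (6), the expected total number of paths of the first kind is $O(\nu d^2)$. By (E) and (F), the expected total number of the second kind is $O(\nu d^6/q^2)=O(\nu d^4)$. Hence $O(\nu/K^3)$ nodes are heavy in expectation.

**Deletion.** Delete one link from every obstruction. By (O1), what remains is a wiring, so each node has at most $|A|$ links. Next delete all remaining links at heavy nodes. By (6), this removes $O(m/K)$ links in expectation.

For large $K$ and $d$, at least $m/2$ links survive in expectation. Fix an outcome in which that many survive. By (6) it is a dense wiring. It contains no obstruction, and no link has a heavy end.

**Short cycles.** For a path $z_0,z_1,z_2$ of two links, agreement gives
$$\lambda(z_0)-\lambda(z_2)=\chi(z_1)\big(\chi(z_0)-\chi(z_2)\big),\tag{7}$$
and $\chi(z_0)\ne\chi(z_2)$ by Lemma 5(1). Now let $z_0,\dots,z_4$ be a path or a cycle of four links with $\chi(z_4)=\chi(z_0)$. Applying (7) twice gives
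$$\lambda(z_0)-\lambda(z_4)=\big(\chi(z_1)-\chi(z_3)\big)\big(\chi(z_0)-\chi(z_2)\big)\ne0 .\tag{8}$$
In particular, no cycle consists of four links. Together with (O6), this shows that no cycle of weight at most $\gamma$ contains a link.

**The new layout.** Fix a class and put $d'=K^4d^2$. Define the type of a link to be the label of its left end. There are $q^2\le d'$ types. If two links of the class have the same type, then every end of one agrees with every end of the other. We verify the three conditions of Definition 4.

*Condition (L1).* For $t\ge2$, rule (E) shows that at most $2(3d)^{t+2}\le(18d^2)^t\le(d')^t$ links $e'$ satisfy $\delta'(e,e')\le t$.

For $t=1$, we count paths of penalized weight at most 3 from an end of $e$ to an end of another link of the class.

- A path with no link is a single gap inside a cell. By (L3), there are $O(d^2)$ of these.
- In a path with one link, that link joins the same copies as $e$, by Lemma 5(2). So the link is determined by the node at which it starts. The gaps leave $O(d^2)$ choices.
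- A path with two links and a gap is returning. The ends of $e$ are not heavy, so there are $O(K^3d^2)$ of these.
- In a path of two or three links and no gap, the last link is determined by the required color of its end. This leaves $O(d^2)$ choices.

The total is $O(K^3d^2)$, which is at most $d'$ for large $K$.

*Condition (L2).* Let $e\ne e'$ have the same type, and suppose that a path of penalized weight at most 4 joins them. Take a shortest such path, so that it meets $e$ and $e'$ only at its ends. These ends agree. We distinguish cases by the number of links in the path.

- *No link.* The ends lie in one cell. The path is one gap of weight at most 4, or two gaps of weight 1. This is (O3).
- *One link.* By Lemma 5(2), this link, $e$, and $e'$ join the same two copies. The link cannot meet an end of the path, since it would then equal $e$ or $e'$. So it has one gap on each side, which is (O4).
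- *Two links.* If there is no gap, the middle node contradicts Lemma 5(1). Otherwise the path is (O5).
- *Three links and a gap.* The gap has weight 1. The value $\psi$ is constant along links and is the same at both ends of the path. So it is the same at both ends of the gap, which is (O2).
- *Three or four links and no gap.* In the case of three links, append $e'$. We obtain a path of four links whose ends have the same color and the same label. This contradicts (8).

Hence $\delta'(e,e')\ge3$.

*Condition (L3).* Suppose $e'\ne e$ has the type of $e$ and $\delta'(e,e')\le4$. Then a path of weight at most 6 with agreeing ends joins $e$ to $e'$. The ends of $e$ are not heavy, so $O(K^3d^4)$ such paths contain a gap.

A path without gaps has between two and six links. There are $O(d^4)$ ways to choose all but its last two links. Write the remaining part as $z_0,z_1,z_2$. The class and the type prescribe $\chi(z_2)$ and $\lambda(z_2)$, so (7) determines $\chi(z_1)$. By Lemma 5(1), this determines $z_1$ and then $z_2$.

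The total is $O(K^3d^4)$, which is at most $(d')^2$ for large $K$. Thus every class is a $d'$-layout. ◀
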